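# Incremental learning with negative learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms visit one task, or one data point, at a time, and keep nothing but the current parameters. When the tasks have different optima these algorithms converge slowly, and the usual remedy is to store gradients. We ask whether a schedule of learning rates can do the same job. For the incremental proximal method, the answer depends on the sign of the rates. With nonnegative rates the error after $T$ steps is at least of order $1/T$ in the worst case, however the rates and the order of tasks are chosen. With negative rates allowed, a schedule fixed in advance solves every problem with $m$ quadratic tasks and condition number $\kappa$ to accuracy $\epsilon$ in $O(m\sqrt\kappa\log(1/\epsilon))$ steps. This matches the lower bound for deterministic algorithms with unlimited memory. Plain SGD attains the same rate on ridge regression. Beyond quadratic losses, uniformly continuous Hessians suffice for the error to fall faster than every power of $T$. The schedules use very large rates, and the results are stated in exact arithmetic.

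## 1 Introduction

Training a model usually means minimizing an average of many losses, one for each data point or task. *Incremental* methods update the parameters on one loss at a time and carry no other state. They include stochastic gradient descent (SGD) and the incremental proximal method (Bertsekas, 2011), which is also a model of continual learning (Cai and Diakonikolas, 2025).

Each update pulls the parameters towards the optimum of the current task and away from the others. The learning rate is therefore reduced over time, and the error decays only polynomially. Variance reduction gives *linear convergence*, meaning exponential decay of the error, but it stores additional vectors (Le Roux et al., 2012; Johnson and Zhang, 2013).

Whether linear convergence requires this additional state has remained unclear. The standard lower bounds for incremental methods assume a constant learning rate. Safran and Shamir (2020, Remark 4) conjectured that varying the rate gives no substantial improvement over their bounds. A recent survey reports that lower bounds for schedules are still missing in most settings (arXiv:2612.42798, section 8).

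We approach the question with an idea from meta-learning. Bernacchia (2021) solved MAML on linear models as a function of the inner learning rate, and found that the best rate for training is negative. A step that increases the loss of the current task can thus improve the final model. We carry this over to incremental learning, which has no outer loop. We write the final iterate exactly as a matrix polynomial, and use negative rates to set its coefficients. Our results are as follows.

- With nonnegative rates, the proximal method has error $\Omega(1/T)$ on one fixed problem in two dimensions, even if the schedule is tailored to that problem.
- With rates of both signs, it converges linearly on quadratic problems, at the optimal deterministic rate. So does SGD on ridge regression, in a fixed cyclic order.
- For non-quadratic losses with uniformly continuous Hessians, $\epsilon^{-o(1)}$ proximal steps of both signs suffice. With Lipschitz Hessians, the number of steps is $\exp O((\log\log(1/\epsilon))^2)$.

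## 2 Related work

Vanishing rates are the classical way to make incremental methods converge on inconsistent problems (Censor et al., 1983; Gürbüzbalaban et al., 2019). A carefully chosen order gives distance $\tilde O(1/T)$ from the optimum (Lu et al., 2022), and with a constant rate no order does better in the worst case (Cha et al., 2023). The closest positive result is due to Rajput et al. (2022), who obtain exponential convergence in one dimension using permutations that depend on the data. Symmetric passes with momentum (Shaw and Whalley, 2025) and extrapolation between runs (Emmanouilidis et al., 2026) improve the polynomial order, using additional vectors. Our schedules give a linear rate in every dimension.

Schedules alone can accelerate gradient descent (Young, 1953; Altschuler and Parrilo, 2025), and negative rates make gradient descent-ascent converge (Shugart and Altschuler, 2025). Those works use the gradient of the whole objective. In numerical integration, splitting methods above second order need negative time steps (Sheng, 1989), and with them reach any order (Suzuki, 1990; Yoshida, 1990). Those constructions have length exponential in the order and need correspondingly many derivatives. We use a different mechanism, which needs two derivatives.

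Several of our tools are borrowed. Chebyshev polynomials and Horner's rule are classical. Undoing a computation to free its workspace goes back to Bennett (1973), and taking limits of programs with few registers comes from algebraic complexity (Bringmann et al., 2018). Our lower bound is a discrete analogue of the drift obstructions of control theory (Beauchard and Marbach, 2018).

## 3 Incremental learning and schedules

There are $m\ge2$ tasks with convex losses $f_i:\mathbb R^p\to\mathbb R$, whose gradients are $L$-Lipschitz. The goal is to find

$$w^\star=\arg\min_w F(w),\qquad F=\frac1m\sum_{i=1}^m f_i. \tag{1}$$

We assume that $F$ and one of the tasks, say $f_1$, are $\mu$-strongly convex. We set $\kappa=L/\mu$, and enlarge $L$ if necessary so that $\kappa\ge2$. The scale of the problem is a number $R$ such that

$$|w_0-w^\star|\le R,\qquad |\nabla f_i(w^\star)|\le\mu R\quad\text{for all } i, \tag{2}$$

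where $w_0$ is the initial point. The tasks need not share an optimum.

A *schedule* is a sequence $(i_t,\alpha_t)_{t=1}^T$ of tasks and real learning rates. It produces the iterates $w_t=\Phi_{i_t}^{\alpha_t}(w_{t-1})$, and the output is $w_T$. For SGD,

$$\Phi_i^\alpha(w)=w-\alpha\nabla f_i(w). \tag{3}$$

For the proximal method and $\alpha>0$,

$$\Phi_i^\alpha(w)=\arg\min_y\Big\{f_i(y)+\frac{|y-w|^2}{2\alpha}\Big\},\qquad \Phi_i^{-\alpha}(w)=w+\alpha\nabla f_i(w). \tag{4}$$

The minimizer $y$ satisfies $w=y+\alpha\nabla f_i(y)$, so the two maps in Eq.4 are inverses. In both methods, a negative rate means one step of gradient ascent, and a zero rate does nothing.

## 4 Multi-task linear regression

We call a problem *quadratic* if every $f_i$ has a constant Hessian $A_i$. We then write $H=\frac1m\sum_iA_i$. This is the case when each task is a linear regression with squared loss. The matrices $A_i$ need not commute, and we make no assumption on how the data are generated.

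A special case is ridge regression with one data point per task,

$$f_i(w)=\frac12(x_i^\top w-y_i)^2+\frac\lambda2|w|^2, \tag{5}$$

for which we may take $\mu=\lambda$ and any $L\ge\lambda+\max_i|x_i|^2$.

For a target accuracy $\epsilon\in(0,1)$, our bounds are expressed through

$$D=\Big\lceil\frac{\sqrt\kappa}{2}\log\frac8\epsilon\Big\rceil. \tag{6}$$

## 5 Results

### 5.1 Positive learning rates

**Theorem 1.** *For every $m\ge2$ there is a quadratic problem with $p=2$, $\mu=R=1$ and $L=3$ on which every proximal schedule of $T\ge1$ steps with nonnegative rates satisfies*

$$|w_T-w^\star|\ge\frac{10^{-5}}{T}. \tag{7}$$

*Proof.* See section 7.2 of the Appendix. ∎

The problem is fixed before the schedule. The bound therefore covers random orders, adaptive rules and arbitrarily large rates. The iterates are trapped in a convex region with $w^\star$ on its boundary, and near $w^\star$ a small step of rate $\alpha$ leaves them at a depth of order at least $\alpha^2$.

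### 5.2 Negative learning rates

**Theorem 2.** *There is a proximal schedule, depending only on $m,\mu,L,\epsilon$, with*

$$T=2(m+1)D+3 \tag{8}$$

*steps, such that $|w_T-w^\star|\le\epsilon R$ on every quadratic problem. Its rates satisfy $L|\alpha_t|\le\exp O(\sqrt\kappa\log^2(\kappa/\epsilon))$.*

*Proof.* See sections 7.3 and 7.3.1 of the Appendix. ∎

Together, Theorems 1 and 2 show that negative rates are necessary and sufficient for linear convergence of the proximal method on quadratic problems.

Eq.8 also has the optimal order. Woodworth and Srebro (2016, Theorem 4) consider any deterministic algorithm that queries values, gradients and proximal maps of the tasks. For $\kappa>73$ and $\Delta_0>3\kappa\Delta$, reducing the excess loss from $\Delta_0$ to $\Delta$ requires $\Omega(m\sqrt\kappa\log(\Delta_0/(\kappa\Delta)))$ queries. Their hard problems are quadratic.

The schedule combines two operations. A pass over the tasks with a tiny rate is nearly a full gradient step, but it hardly moves the parameters. A long proximal step on task 1, followed by a negative step on the same task, rescales the parameters about the optimum of that task by any chosen positive factor. Alternating the two gives each pass its own weight in the final iterate. Suitable weights produce a Chebyshev polynomial, and the last negative step magnifies the tiny displacement to its correct size.

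### 5.3 SGD on ridge regression

SGD can perform the rescaling exactly if one task has a simple Hessian.

**Theorem 3.** *Let $a,b>0$. There is an SGD schedule, depending only on $m,\mu,L,\epsilon,a,b$, with at most $(m+4)D+4$ steps, such that $|w_T-w^\star|\le\epsilon R$ on every quadratic problem in which all eigenvalues of $A_1$ belong to $\{a,b\}$. After inserting zero rates, it runs in the fixed cyclic order $1,\dots,m$ in at most $5D+4$ epochs.*

*Proof.* See sections 7.3 and 7.3.2 of the Appendix. ∎

Every ridge regression problem qualifies, with $a=\lambda$ and $b=\lambda+|x_1|^2$. Apart from the bound $L$, the schedule depends on the data only through the norm of one input. Plain SGD then needs the same order of epochs as accelerated full-batch gradient descent. On this class, varying the rate gives an exponential improvement, of the kind that the conjecture of Safran and Shamir suggests should not occur.

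The assumption on $A_1$ is used only to rescale the parameters. If SGD may instead use a weight decay coefficient of either sign, then the rescaling about the origin is available directly. The same proof then covers every quadratic problem with $|w^\star|\le R$.

### 5.4 Nonlinear models

For other losses a pass is no longer an affine map. However, a rescaling can shrink all parameters into a small neighbourhood of a point, where each gradient is nearly affine. This lets a schedule carry out Newton's method.

**Theorem 4.** *Fix $m,\mu,L,R$ and a nondecreasing function $\omega$ with $\omega(r)\to0$ as $r\to0$. Consider all problems of section 3 whose losses are twice differentiable and satisfy*

$$\|\nabla^2f_i(w)-\nabla^2f_i(w')\|\le\omega(|w-w'|). \tag{9}$$

*Let $T(\epsilon)$ be the least length of a proximal schedule that gives $|w_T-w^\star|\le\epsilon R$ on all of them. Then $T(\epsilon)\le\epsilon^{-o(1)}$ as $\epsilon\to0$. If $\omega(r)=\Lambda r$, then*

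$$T(\epsilon)\le K\,(10mD)^{\lceil\log_2\log_2(4/\epsilon)\rceil}, \tag{10}$$

*where $K$ does not depend on $\epsilon$. Both statements also hold for SGD when $f_1$ is a quadratic as in Theorem 3.*

*Proof.* See section 7.4 of the Appendix. ∎

The theorem includes regularized logistic regression. For SGD, it is enough to treat the regularizer as task 1. None of the bounds depends on the dimension.

## 6 Discussion

An incremental method that carries only its current iterate can converge linearly, at the optimal deterministic rate, without a shared optimum among the tasks. For the proximal method, the polynomial rate on quadratic problems comes from restricting the learning rate to positive values.

We do not propose these schedules for practical use. Their guarantees concern only the final iterate, and their largest steps also magnify rounding errors. The amplification in Theorem 2 corresponds to $O(\sqrt\kappa\log^2(\kappa/\epsilon))$ additional bits per coordinate, so keeping a single vector does not save bits. For Theorem 4 we give no bound on the rates. The results do imply that a polynomial lower bound on these problem classes must restrict the rates or the precision.

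The sign is proved necessary only for the proximal method. In Theorem 3, negative steps can be replaced by long positive steps that overshoot. We have not decided the conjecture of Safran and Shamir for SGD on arbitrary quadratics without weight decay, or for an order reshuffled at every epoch. It also remains open whether Theorem 4 can be improved to a linear rate.

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*, 2025.
- K. Beauchard and F. Marbach. Quadratic obstructions to small-time local controllability for scalar-input systems. *J. Differential Equations*, 2018.
- C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
- A. Bernacchia. Meta-learning with negative learning rates. *ICLR*, 2021.
- D. Bertsekas. Incremental proximal methods for large scale convex optimization. *Math. Program.*, 2011.
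- K. Bringmann, C. Ikenmeyer and J. Zuiddam. On algebraic branching programs of small width. *J. ACM*, 2018.
- X. Cai and J. Diakonikolas. Last iterate convergence of incremental methods as a model of forgetting. *ICLR*, 2025.
- Y. Censor, P. Eggermont and D. Gordon. Strong underrelaxation in Kaczmarz's method for inconsistent systems. *Numer. Math.*, 1983.
- J. Cha, J. Lee and C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*, 2023.
- K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis and R. Vidal. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.
- M. Gürbüzbalaban, A. Ozdaglar and P. Parrilo. Convergence rate of incremental gradient and incremental Newton methods. *SIAM J. Optim.*, 2019.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
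- N. Le Roux, M. Schmidt and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NeurIPS*, 2012.
- Y. Lu, W. Guo and C. De Sa. GraB: finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
- S. Rajput, K. Lee and D. Papailiopoulos. Permutation-based SGD: is random optimal? *ICLR*, 2022.
- *Random reshuffling: general analysis and improved rates.* arXiv:2612.42798.
- I. Safran and O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.
- L. Shaw and P. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274, 2025.
- Q. Sheng. Solving linear partial differential equations by exponential splitting. *IMA J. Numer. Anal.*, 1989.
- H. Shugart and J. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
- M. Suzuki. Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations. *Phys. Lett. A*, 1990.
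- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- H. Yoshida. Construction of higher order symplectic integrators. *Phys. Lett. A*, 1990.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 1953.

## 7 Appendix

### 7.1 Definitions and lemmas

Except in section 7.2, we divide the losses by $L$ and multiply the rates by $L$, so that $L=1$ and $\mu=1/\kappa$. Let $c$ be the minimizer of $f_1$. Eq.2 and strong convexity give $|c-w^\star|\le R$. The *dilation* with centre $x$ and ratio $\sigma$ is

$$S^x_\sigma(w)=x+\sigma(w-x).$$

**Lemma 1.** *(a) For the proximal method, $\sigma\ge0$ and $\Gamma>0$, the map $\tilde S_\sigma=\Phi_1^{-\sigma\Gamma}\circ\Phi_1^\Gamma$ satisfies*

$$\tilde S_\sigma(w)=\sigma w+(1-\sigma)\Phi_1^\Gamma(w),\qquad |\tilde S_\sigma(w)-S^c_\sigma(w)|\le|1-\sigma|\frac\kappa\Gamma|w-c|. \tag{11}$$

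*(b) For SGD, suppose that $f_1$ is quadratic and its Hessian has eigenvalues in $\{a,b\}$. For every real $\sigma$, the map $S^c_\sigma$ is a composition of at most four steps on task 1, with rates depending only on $\sigma,a,b$.*

*Proof.* (a) Let $y=\Phi_1^\Gamma(w)$, so that $\Gamma\nabla f_1(y)=w-y$. The second step gives $y+\sigma(w-y)$. This differs from $S^c_\sigma(w)$ by $(1-\sigma)(y-c)$, and strong convexity gives $|y-c|\le|w-c|/(1+\mu\Gamma)$.

(b) The polynomial $\pi(t)=\sigma+(1-\sigma)(1-t/a)(1-t/b)$ satisfies $\pi(0)=1$ and $\pi(A_1)=\sigma I$. If $\sigma>1$, its leading coefficient is negative, so it has one positive and one negative root. If $\sigma\le0$, then $\pi(a)\le0$, and it has two positive roots, counted with multiplicity. In both cases $\pi(t)=(1-\alpha t)(1-\alpha't)$ with real $\alpha,\alpha'$. Two steps with these rates multiply $w-c$ by $\pi(A_1)$. For $0<\sigma\le1$, compose the ratios $-1$ and $-\sigma$. ∎

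**Lemma 2.** *Consider a quadratic problem and $0<h\le1$. For either method, let $E=\Phi_m^{h/m}\circ\dots\circ\Phi_1^{h/m}$. Then*

$$E(w)=w-h\big[\tilde H(w-w^\star)+\xi\big], \tag{12}$$

*where $\|\tilde H\|\le1$, $\|I-h\tilde H\|\le1$, $\|\tilde H-H\|\le h$ and $|\xi|\le hR/\kappa$.*

*Proof.* Let $\eta=h/m$. Step $i$ is $w\mapsto w-\eta B_i\nabla f_i(w)$, with $B_i=I$ for SGD and $B_i=(I+\eta A_i)^{-1}$ for the proximal method. Its linear part is $M_i=I-\eta B_iA_i$. Both $B_i$ and $M_i$ have norm at most 1 and lie within $\eta$ of $I$.

The displacement from the starting point $w$ obeys $d_i=M_id_{i-1}-\eta B_i\nabla f_i(w)$, with $d_0=0$. Hence

$$E(w)=w-\eta\sum_iG_i\nabla f_i(w),\qquad G_i=M_m\cdots M_{i+1}B_i,$$

with $\|G_i\|\le1$ and $\|G_i-I\|\le h$. Since $\sum_i\nabla f_i(w^\star)=0$, Eq.12 holds with

$$\tilde H=\frac1m\sum_iG_iA_i,\qquad \xi=\frac1m\sum_i(G_i-I)\nabla f_i(w^\star).$$

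The bounds follow from these expressions and from $I-h\tilde H=M_m\cdots M_1$. ∎

Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d\ge1$, and define

$$P_d(t)=\mathrm{Ch}_d\Big(\frac{1+\mu-2t}{1-\mu}\Big)\Big/\mathrm{Ch}_d\Big(\frac{1+\mu}{1-\mu}\Big),\qquad Q_d(t)=\frac{1-P_d(t)}t. \tag{13}$$

Since $P_d(0)=1$, the function $Q_d$ is a polynomial of degree $d-1$.

**Lemma 3.** *Let $0<h\le\mu/2$.*

*(a) On $[\mu,1]$ we have $|P_d|\le\min\{1,2e^{-2d/\sqrt\kappa}\}$.*

*(b) If $H$ is symmetric with spectrum in $[\mu,1]$ and $\|\tilde H-H\|\le h$, then $\|\tilde H^{-1}\|\le2\kappa$ and $\|P_d(\tilde H)-P_d(H)\|\le2\kappa^2h$.*

*(c) Every coefficient of the polynomial $z\mapsto h^{-1}Q_d((1-z)/h)$ has absolute value at most $\frac12(3\kappa/h)^d$.*

*Proof.* (a) The numerator in Eq.13 has absolute value at most 1. The denominator is at least 1, and at least $\frac12\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^d\ge\frac12e^{2d/\sqrt\kappa}$.

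(b) The ellipse $|z-\mu|+|z-1|=1+\mu$ passes through $0$ and has length at most $2\pi$. On it $|P_d|\le1$, by the identity $\mathrm{Ch}_d((\zeta+\zeta^{-1})/2)=(\zeta^d+\zeta^{-d})/2$.

If $z$ is on or outside the ellipse and $t\in[\mu,1]$, the triangle inequality gives $1+\mu\le2|z-t|+1-\mu$, so $|z-t|\ge\mu$. For these $z$, including $z=0$, it follows that $\|(z-H)^{-1}\|\le\kappa$ and $\|(z-\tilde H)^{-1}\|\le2\kappa$. Both spectra thus lie inside the ellipse, and on the ellipse the resolvents differ by at most $2\kappa^2h$. Cauchy's integral formula gives the claim.

(c) The roots of $P_d$ lie in $[\mu,1]$, so its coefficient of $t^j$ has absolute value at most $\binom dj\kappa^j$. The absolute values of the coefficients in question therefore sum to at most $\sum_{j\ge1}\binom dj(\kappa/h)^j2^{j-1}\le\frac12(1+2\kappa/h)^d$. ∎

### 7.2 Proof of Theorem 1

Choose numbers $\tau_i$ with sum zero and $\frac12\le|\tau_i|\le1$, using pairs $(1,-1)$ and, if $m$ is odd, one triple $(1,-\frac12,-\frac12)$. Write $w=(y,z)$ and set

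$$f_i(y,z)=(y-1)^2+z^2-\tau_iyz,\qquad w_0=(2,0).$$

The Hessians have eigenvalues $2\pm\tau_i\in[1,3]$. The optimum is $w^\star=(1,0)$, and $\nabla f_i(w^\star)=(0,-\tau_i)$.

Let $\rho=\sqrt{1+z^2}$ and $V(w)=y-\rho$. The function $V$ is concave and $\sqrt2$-Lipschitz, with $V(w^\star)=0$ and $V(w_0)=1$. Differentiation gives

$$\nabla V^\top\nabla f_i=\Big(2+\frac{\tau_iz}\rho\Big)V-\frac{2(\rho-1)}\rho\le\Big(2+\frac{\tau_iz}\rho\Big)V. \tag{14}$$

Put $g_t=\nabla f_{i_t}(w_t)$, so that $w_{t-1}=w_t+\alpha_tg_t$. Define

$$J_t(\alpha)=V(w_t)+\alpha\nabla V(w_t)^\top g_t-V(w_t+\alpha g_t).$$

This function is nonnegative and convex, and it vanishes at zero. By Eq.14, $V(w_{t-1})+J_t(\alpha_t)\le(1+k_t\alpha_t)V(w_t)$ for some $k_t\in[1,3]$. By induction every $V(w_t)$ is positive, and so

$$V(w_t)\ge\frac{V(w_{t-1})+J_t(\alpha_t)}{1+3\alpha_t}. \tag{15}$$

Let $\mathcal B$ be the closed ball of radius $1/12$ about $w^\star$. On $\mathcal B$, every $\nabla f_i$ has norm at most $5/4$, and its second coordinate has absolute value at least $1/4$. Also $\rho''=\rho^{-3}\ge0.98$ there. Whenever the segment from $w_t$ to $w_t+\alpha g_t$ lies in $\mathcal B$, Taylor's formula gives

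$$J_t(\alpha)\ge\frac{0.98}{2}\Big(\frac\alpha4\Big)^2\ge\frac{\alpha^2}{33}. \tag{16}$$

We may assume $|w_T-w^\star|\le1/24$, since otherwise Eq.7 holds. Follow the path backwards from $w_T$. Inside $\mathcal B$ it moves at most $5/4$ per unit of learning rate, so it stays in $\mathcal B$ until the accumulated rate reaches $1/30$.

Since $w_0\notin\mathcal B$, there is a largest $s$ with $\sum_{t\ge s}\alpha_t\ge1/30$. Set $\beta_t=\alpha_t$ for $t>s$, and choose $\beta_s\in(0,\alpha_s]$ so that $\sum_{t\ge s}\beta_t=1/30$. Then Eq.16 applies to $J_t(\beta_t)$ for every $t\ge s$.

Both $J_s(\alpha)/\alpha$ and $\alpha/(1+3\alpha)$ are nondecreasing for $\alpha>0$. Eq.15 therefore gives $V(w_s)\ge J_s(\beta_s)/(1+3\beta_s)$. Iterating Eq.15 and applying the Cauchy-Schwarz inequality,

$$V(w_T)\ge e^{-1/10}\sum_{t\ge s}\frac{\beta_t^2}{33}\ge\frac{e^{-1/10}}{33\cdot900\,T}\ge\frac1{33000\,T}.$$

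Eq.7 follows from $|w_T-w^\star|\ge V(w_T)/\sqrt2$. ∎

### 7.3 Proof of Theorems 2 and 3

Place the origin at $c$, so that $S^c_\sigma$ is multiplication by $\sigma$, $|w^\star|\le R$ and $|w_0|\le2R$. Set $h=\epsilon/(8\kappa^2)$. By Lemma 2,

$$E(w)=Mw+v,\qquad M=I-h\tilde H,\qquad v=h(\tilde Hw^\star-\xi),\qquad |v|\le2hR.$$

Define $b_0,\dots,b_{D-1}$ by $h^{-1}Q_D((1-z)/h)=\sum_kb_kz^k$. These numbers depend only on $\kappa$ and $\epsilon$. Substituting $M$ for $z$ gives

$$\hat w:=\sum_{k=0}^{D-1}b_kM^kv=w^\star-P_D(\tilde H)w^\star-Q_D(\tilde H)\xi.$$

By Eq.6 and Lemma 3, $\|P_D(\tilde H)\|\le\epsilon/4+2\kappa^2h=\epsilon/2$. Since $Q_D(\tilde H)=\tilde H^{-1}(I-P_D(\tilde H))$, we also have $\|Q_D(\tilde H)\|\le3\kappa$. Hence

$$|\hat w-w^\star|\le\frac{\epsilon R}2+3hR\le\frac{3\epsilon R}4. \tag{17}$$

It remains to reach $\hat w$ within $\epsilon R/4$. Given nonzero numbers $s_0,\dots,s_{D-1}$ and any number $s_D$, consider the following *main loop*.

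1. For $k=D-1,\dots,0$, multiply by $s_{k+1}/s_k$ and then apply $E$.
2. Multiply by $s_0$.

Let $u_D$ be the input and $u_k$ the state after stage $k$. Then $s_ku_k=M(s_{k+1}u_{k+1})+s_kv$, so the output is

$$s_0u_0=s_DM^Du_D+\sum_{k=0}^{D-1}s_kM^kv. \tag{18}$$

#### 7.3.1 Proximal method (Theorem 2)

Lemma 1(a) provides only nonnegative ratios, so we shift the coefficients. Set

$$C=(3\kappa/h)^D,\qquad s_D=C,\qquad s_k=C+b_k\ \ (k<D),\qquad \Gamma=144\cdot64^DC\kappa/\epsilon.$$

By Lemma 3(c), every $s_k$ lies in $[C/2,3C/2]$. The schedule has three parts.

1. Apply $\tilde S_0$, which is one step of rate $\Gamma$ on task 1.
2. Apply $E^{-1}$ a total of $D$ times. Each application is a pass over the tasks $m,\dots,1$ with rate $-h/m$.
3. Run the main loop, using $\tilde S_\sigma$ in place of multiplication by $\sigma$.

Its length is $1+mD+(m+2)D+2$, which equals Eq.8. No rate exceeds $\frac32C\Gamma$ in absolute value, and $\log(C\Gamma)=O(D\log(\kappa/\epsilon))$.

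Suppose first that all dilations are exact. The first part sends $w_0$ to $0$, and the second gives $u_D=E^{-D}(0)$. Thus $M^Du_D=-\sum_{k<D}M^kv$, and the output in Eq.18 is $\sum_k(s_k-C)M^kv=\hat w$.

We now compare this exact run with the actual one. Call each pass or dilation a block. There are $n=3D+1$ blocks before the last dilation. In both runs, each of them is affine, with linear part of norm at most 3 and constant term of norm at most $R$. For passes this follows from $\|M\|\le1$, $\|M^{-1}\|\le e^h$ and $|v|\le2hR$. For dilations it follows from Eq.11 and $\sigma\in[0,3]$.

The exact state after $j\le n$ blocks therefore has norm at most $2R\cdot4^j$. By Eq.11, the distance $\delta_j$ between the two runs satisfies

$$\delta_j\le3\delta_{j-1}+\frac{2\kappa}\Gamma\,2R\cdot4^{j-1},\qquad\delta_0=0,$$

so $\delta_j\le4^{j+1}\kappa R/\Gamma$. The last dilation has ratio $s_0\in[1,3C/2]$, and after it the distance is at most

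$$\frac{3C}2\Big(\delta_n+\frac\kappa\Gamma\,2R\cdot4^n\Big)\le\frac{36\cdot64^DC\kappa R}\Gamma=\frac{\epsilon R}4.$$

Together with Eq.17, this proves the theorem. ∎

#### 7.3.2 SGD (Theorem 3)

Set $s_D=0$. For $k<D$, set $s_k=b_k$ if $b_k\ne0$, and $s_k=\epsilon/(4D)$ otherwise. Run the main loop from $w_0$, using the exact dilations of Lemma 1(b).

By Eq.18 the output is $\sum_ks_kM^kv$. Since $\|M\|\le1$ and $|v|\le R$, this is within $\epsilon R/4$ of $\hat w$, and Eq.17 gives the stated accuracy.

The loop contains $D$ passes and at most $4(D+1)$ further steps on task 1. For the cyclic order, give each further step its own epoch, with rate zero on tasks $2,\dots,m$. ∎

### 7.4 Proof of Theorem 4

Fix the class of problems in the theorem. Maps and points below may depend on the problem, while schedules and scalar parameters do not. Balls are centred at $w^\star$.

A map $\Psi$ is *regular* if its Lipschitz constant and $|\Psi(w^\star)-w^\star|$ are bounded over the class. A regular map has *cost $N$* if, for every $r,\eta>0$, some schedule of at most $N$ steps is within $\eta$ of $\Psi$ on the ball of radius $r$, for all problems in the class. A single step has cost 1. We use two rules.

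- **Limits preserve cost.** Suppose maps of cost $N$ converge to a regular map, uniformly on balls and over the class. Then the limit has cost $N$, by the triangle inequality.
- **Costs add under composition.** To approximate $\Psi_2\circ\Psi_1$, let $\ell\ge1$ bound the Lipschitz constant of $\Psi_2$. Approximate $\Psi_1$ within $\min\{1,\eta/(2\ell)\}$. The resulting outputs lie in a ball of fixed radius, on which we approximate $\Psi_2$ within $\eta/2$.

A point $x$, with $|x-w^\star|$ bounded over the class, has *cost $N$* if $S^x_\sigma$ has cost $N$ for every $\sigma\ge0$. By Lemma 1, the point $c$ has cost 2 for the proximal method and cost 4 for SGD.

**Lemma 4.** *Let $x$ have cost $N\ge1$, and let $Q$ be a real polynomial of degree less than $d$. Then the point*

$$x'=x-Q\big(\nabla^2F(x)\big)\nabla F(x) \tag{19}$$

*has cost $10mdN$.*

*Proof.* Write $g_i=\nabla f_i(x)$, $g=\nabla F(x)$, $A_i=\nabla^2f_i(x)$ and $H=\nabla^2F(x)$. All are bounded over the class, so the maps below are regular. All limits are uniform on balls and over the class.

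*Translations.* For both methods and both signs of $\alpha$, we have $\Phi_i^\alpha(w)=w-\alpha\nabla f_i(w)+O(\alpha^2)$ on balls. For any real $t$, as $\delta\downarrow0$,

$$S^x_{1/\delta}\circ\Phi_i^{-t\delta}\circ S^x_\delta(w)=w+t\nabla f_i\big(x+\delta(w-x)\big)+O(\delta)\longrightarrow w+tg_i.$$

Translation by $tg_i$ thus has cost $2N+1\le3N$, and translation by $tg$ has cost $3mN$.

*Linear maps.* For $\alpha>0$, the map $\Psi(w)=\Phi_i^{-\alpha}(w)-\alpha g_i$ has cost $3N+1$. By Eq.9,

$$S^x_{1/\delta}\circ\Psi\circ S^x_\delta(w)=w+\frac\alpha\delta\Big[\nabla f_i\big(x+\delta(w-x)\big)-g_i\Big]\longrightarrow x+(I+\alpha A_i)(w-x).$$

The limit has cost $5N+1\le6N$. For $h>0$, let $M_h=(I+\frac hmA_m)\cdots(I+\frac hmA_1)$. Then $w\mapsto x+M_h(w-x)$ has cost $6mN$.

*Polynomials.* Write $Q((z-1)/h)=\sum_{k<d}q_kz^k$. For $k=d-1,\dots,0$, apply the preceding map and then translate by $-tq_kg$. The composition has cost $9mdN$ and equals

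$$w\mapsto x+M_h^d(w-x)-t\,Q\Big(\frac{M_h-I}h\Big)g.$$

As $h\to0$, we have $M_h\to I$ and $(M_h-I)/h\to H$. Translation by $t(x'-x)$ therefore has cost $9mdN$ for every real $t$. Finally, $S^{x'}_\sigma$ is $S^x_\sigma$ followed by translation by $(1-\sigma)(x'-x)$, so it has cost $10mdN$. ∎

We now iterate Eq.19 from $x=c$, writing $\ell=|x-w^\star|$ and $\ell'=|x'-w^\star|$. It suffices to find a point of the claimed cost with $\ell\le\epsilon R/2$. Indeed, $S^x_0$ sends $w_0$ to $x$, and a schedule of that length approximates it within $\epsilon R/2$.

The choice $Q=1$ is a gradient step and gives $\ell'\le(1-\mu)\ell$. For any fixed $r>0$, we can therefore reach $\ell\le r$ at a cost independent of $\epsilon$.

For $Q=Q_d$ and $H=\nabla^2F(x)$,

$$x'-w^\star=P_d(H)(x-w^\star)+Q_d(H)\big[H(x-w^\star)-\nabla F(x)\big].$$

By Eq.9 the bracket has norm at most $\omega(\ell)\ell$. By Lemma 3(a), $\|Q_d(H)\|\le2\kappa$, and so

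$$\ell'\le\big(\theta_d+2\kappa\,\omega(\ell)\big)\ell,\qquad\theta_d=2e^{-2d/\sqrt\kappa}. \tag{20}$$

*General modulus.* Fix $d$ with $2\theta_d<1$, and choose $r>0$ with $2\kappa\omega(r)\le\theta_d$. Once $\ell\le r$, each iteration multiplies the error by at most $2\theta_d$ and the cost by $10md$. Hence

$$T(\epsilon)=O(\epsilon^{-\gamma_d}),\qquad \gamma_d=\frac{\log(10md)}{2d/\sqrt\kappa-\log4}.$$

Since $\gamma_d\to0$ as $d\to\infty$, we obtain $T(\epsilon)\le\epsilon^{-o(1)}$.

*Lipschitz Hessians.* Take $d=D$, so that $\theta_d\le\epsilon/4$, and let $r=\min\{R,1/(8\kappa\Lambda)\}$. Let $K$ be the cost of reaching $\ell\le r$. For $\ell\le r$, Eq.20 gives $\ell'\le\epsilon r/4+\ell^2/(4r)$, and hence

$$\frac{\ell'}{2r}\le\max\Big\{\frac\epsilon4,\Big(\frac\ell{2r}\Big)^2\Big\}.$$

After $k$ iterations, $\ell/(2r)\le\max\{\epsilon/4,2^{-2^k}\}$. Taking $k=\lceil\log_2\log_2(4/\epsilon)\rceil$ gives $\ell\le\epsilon R/2$ at cost $K(10mD)^k$, which is Eq.10. ∎
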